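# An Exponential Speedup from Random Exchange in Active Set Methods for M-Matrix Quadratic Problems with Simple Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual active set method solves one reduced linear system per iteration and then exchanges infeasible indexes. Gu and Gao proposed choosing these indexes at random in order to break cycles. We show that random exchange can also give an exponential speedup, on problems where no cycle occurs. Let the Hessian be a nonsingular M-matrix of order $n$, scaled to have nonnegative row sums. For one-sided bounds, we give a random exchange rule that starts from the empty active set and, with probability at least $1-1/n$, reduces the maximum-norm error by a factor $\varepsilon$ in $O(\log^2 n\,\log^2(1/\varepsilon))$ solves, whatever the condition number. We compare it with all exchange rules that have the same start and see only the iterates. On a family that our rule solves exactly in $O(\log^4 n)$ solves with high probability, every deterministic rule needs $\Omega(\sqrt n)$ solves in the worst case, and every rule that reads only signs needs $\Omega(n)$. For two-sided bounds, a nested version needs a number of solves polylogarithmic in $n$, $1/\varepsilon$ and a condition number.

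## 1. Introduction

This paper studies how many iterations an active set method needs for the quadratic problem

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+g^Tx\qquad\text{s.t.}\quad x\ge \ell, \tag{1.1}
$$

where $n\ge2$ and $Q$ is symmetric positive definite with nonpositive off-diagonal entries. Discrete obstacle problems are the standard example. The Karush–Kuhn–Tucker (KKT) system of (1.1) is

$$
s=Qx+g,\qquad x\ge\ell,\qquad s\ge0,\qquad (x-\ell)^Ts=0. \tag{1.2}
$$

Our proofs use only this system and never the symmetry of $Q$, so they also cover optimal stopping problems. The following assumption holds throughout.

**Assumption 1.1.** $Q$ is a nonsingular M-matrix with nonnegative row sums. That is, $q_{ij}\le0$ for $i\ne j$, $Q^{-1}\ge0$, and $Q\mathbf 1\ge0$.

The last condition is a normalization. Every nonsingular M-matrix satisfies it once the variables are scaled by the positive vector $Q^{-1}\mathbf 1$. This costs one linear solve, and errors are then measured in the scaled variables. We write $\|\cdot\|$ for the maximum norm and $x^*$ for the solution.

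Given an active set $A$ and its complement $I$, an active set method computes $x$ and $s$ from

$$
x_A=\ell_A,\qquad Q_{I,I}x_I=-g_I-Q_{I,A}\ell_A,\qquad s=Qx+g. \tag{1.3}
$$

We call this one *solve*. The infeasible indexes are those in $Im=\{i\in I: x_i\le\ell_i\}$ and $Am=\{j\in A:s_j<0\}$. An *exchange* activates a subset of $Im$ and releases a subset of $Am$, not both empty. An *exchange rule* starts from $A=\emptyset$ and selects each exchange from the sets and vectors $(A,x,s)$ seen so far, possibly at random. It has no other access to $Q$ and $g$. Its first iterate is $x^0=-Q^{-1}g$, and we assume that

$$
\Delta=\max_i(\ell_i-x_i^0)>0 .
$$

We will see that $\Delta=\|x^*-x^0\|$.

The best known rule exchanges all infeasible indexes. It is the basic step of block principal pivoting [15] and of the Kunisch–Rendl (KR) method [16]. It is also a semismooth Newton method [12] and a form of Howard's policy iteration [3]. For M-matrices it converges monotonically [12]. Iteration bounds linear in $n$ go back to Chandrasekaran [4], and they hold for every single-index pivot rule [8]. The growth of the iteration count under mesh refinement is a recognized weakness of the method; see the recent study [18].

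The established remedies leave the class of exchange rules. They add coarse grids [9], or they regularize the problem and follow a path [13]. For graph Laplacians, Chen, Peng and Wang [5] obtained nearly linear running time by recursive preconditioning and vertex elimination. These results show that the problems can be solved quickly. They do not say whether the plain iteration (1.3) can be made fast by choosing its exchanges well.

Gu and Gao [11] introduced the random active set method (RAS), in which each infeasible index is exchanged with some probability. A similar randomization of policy iteration appears in [17]. For every positive definite $Q$, Gu and Gao proved termination with probability one. They tuned the probabilities experimentally, suggested that an index that stays infeasible should be moved with higher probability, and left a theory of these probabilities open.

Our goal is to give such a theory for M-matrices. The rule we propose activates a strongly violated bound with probability $1/n$, and doubles this probability for as long as the violation persists. It reaches error $\varepsilon\Delta$ in $O(\log^2n\log^2(1/\varepsilon))$ solves with high probability. After a small random perturbation of the bounds, it finds the exact solution in polylogarithmically many expected solves. To our knowledge, no polylogarithmic bound for an exchange rule on this class was known. Lower bounds show that randomness is responsible for the gain, as Table 1 summarizes.

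| Exchange rules | Worst-case number of solves |
|---|---|
| Reading only signs, random or not (including KR and the tuned RAS of [11]) | $\Omega(n)$ |
| Deterministic, reading the values of $x$ and $s$ | $\Omega(\sqrt n)$ |
| Best random rule reading the values | $O(\log^4n)$ and $\Omega(\log n/\log\log n)$ |

*Table 1. Solves needed for (1.1), under Assumption 1.1, to reach error $\Delta/(4n)$ with probability greater than $1/2$.*

Section 2 presents the method and its convergence analysis. Section 3 proves the lower bounds, which show what the probabilities must depend on. Section 4 treats two-sided bounds, and Section 5 concludes.

## 2. Random active set method with doubling probabilities

As in [11], $rand(U,p)$ denotes a random subset of $U$ that contains each element independently with probability $p$. Apart from also using the probabilities 0 and 1, the following method is an instance of generic RAS. The number $\delta$ serves as a bound on the current error.

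**Algorithm 2.1** (RAS with doubling probabilities).

- **Step 0:** Take an active set $A$, numbers $\delta_0>\bar\delta>0$ and $tol\ge0$, and an integer $K\ge1$. Set $\delta=\delta_0$. Compute $x$ and $s$ now, and again whenever $A$ changes.
- **Step 1:** If $\delta\le\bar\delta$, stop. Otherwise set $p=1/n$ and $U=I$.
- **Step 2:** Set $U=\{i\in U:x_i<\ell_i-\frac34\delta\}$, $B=rand(U,p)$ and $A=A\cup B$.
- **Step 3:** Repeat $K$ times: remove $\{j\in A:s_j<-tol\cdot q_{jj}\}$ from $A$.
- **Step 4:** If $p<1$, set $p=\min\{1,2p\}$ and go to Step 2. Otherwise set $\delta=\frac78\delta$ and go to Step 1.

We call one pass through Steps 2 and 3 a *round*, the rounds with a common $\delta$ a *stage*, and the whole run a *sweep*. Put

$$
T(r)=(1+\lceil\log_2n\rceil)\lceil\log_{8/7}r\rceil .
$$

A sweep has $T=T(\delta_0/\bar\delta)$ rounds and computes $x$ at most $1+T(K+1)$ times.

The analysis uses a random walk defined by $Q$. Lemma 2.1 bounds the error in terms of this walk. Lemmas 2.2 and 2.3 show that the walk meets few activated indexes, although many may be activated in total. Lemma 2.4 deduces that a few release steps per round suffice. The result is Theorem 2.5.

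Divide row $i$ of $Q$ and $g$ by $q_{ii}$, which does not affect the algorithm. Then $Q=\mathrm{Id}-M$, where $M\ge0$, $M\mathbf 1\le\mathbf 1$ and $M^k\to0$. Let $X_0,X_1,\dots$ be the walk that moves from $i$ to $j$ with probability $M_{ij}$ and dies with the remaining probability. We write $\mathbf P_i,\mathbf E_i$ for the walk started at $i$, and $\mathbb P,\mathbb E$ for the random choices of the algorithm. The expected lifetime of the walk is at most

$$
\kappa=\|(\mathrm{Id}-M)^{-1}\mathbf 1\|\ge1 .
$$

We repeatedly use the comparison principle:

$$
\text{if } (Qy)_i\le(Qz)_i \text{ whenever } y_i>z_i,\text{ then } y\le z. \tag{2.1}
$$

Indeed, $d=\max\{y-z,0\}$ satisfies $d\le Md$, so $d\le M^kd\to0$.

For use in Section 4, we state the lemmas for a slightly larger class of problems. The variables in a set $F$ are frozen at given values, and the others may have upper bounds $u_i\in(\ell_i,+\infty]$. For $i\notin F$, the solution $x^*$ and $s^*=Qx^*+g$ satisfy

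$$
\ell_i\le x_i^*\le u_i,\qquad s_i^*\le0\ \text{ if }x_i^*>\ell_i,\qquad s_i^*\ge0\ \text{ if }x_i^*<u_i .
$$

Such systems have unique solutions because $Q$ is a P-matrix [7]. The *contact set* is $Z=\{i\notin F:x_i^*=\ell_i\}$.

For $A$ disjoint from $F$, let $I$ be the complement of $A\cup F$. Let $x^A$ solve the problem in which $x_A=\ell_A$ is frozen too and the other lower bounds are deleted. With $s^A=Qx^A+g$, every $i\in I$ satisfies

$$
x_i^A\le u_i,\qquad s_i^A\le0,\qquad s_i^A=0\ \text{ if }x_i^A<u_i .
$$

For problem (1.1) we have $F=\emptyset$ and $u=+\infty$, and $x^A$ is given by (1.3).

**Lemma 2.1.** *Let $e=x^*-x^A$, $D\subseteq A$ and $B\subseteq I$.*

1. *We have $e\ge0$.*
2. *If $s^A_D\le0$ and $x^A_B\le\ell_B$, then $x^A\le x^{A'}$ for $A'=(A\setminus D)\cup B$.*
3. *Suppose that $s_j^A\ge-tol$ for all $j\in A\setminus D$. Let $S\supseteq Z\cup D$, and let $\tau\ge0$ be the first time the walk is in $S$. Then*
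$$
e_i\le\mathbf E_i\,e(X_\tau)+\kappa\cdot tol\qquad\text{for all }i,
$$
*where $e(X_\tau)=0$ if the walk dies before reaching $S$.*

*Proof.* If $x_i^A>x_i^*$, then $i\in I$ and $x_i^*<u_i$. Hence $s_i^A\le0\le s_i^*$, and (2.1) gives part 1.

If $x_i^A>x_i^{A'}$, then $i\notin A'\cup F$. Thus $i\in I\cup D$ and $s_i^A\le0$. Also $x_i^{A'}<u_i$, so $s_i^{A'}=0$. Now (2.1) gives part 2.

For part 3, we claim that $e_i\le(Me)_i+tol$ for $i\notin S$. This is clear if $e_i=0$. If $e_i>0$, then $i\notin F$ and $x_i^A<u_i$, so $s_i^A\ge-tol$ whether $i\in I$ or $i\in A\setminus D$. Since $i\notin Z$, we have $s_i^*\le0$. Therefore $e_i-(Me)_i=s_i^*-s_i^A\le tol$. Iterating the claim until the walk reaches $S$ or dies proves part 3. ∎

Let $\Gamma$ be the set of indexes that the walk visits up to and including its first visit to $Z$, or until it dies. Define

$$
h_Z(i,B)=\mathbf P_i(\Gamma\cap B\ne\emptyset),\qquad
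w_Z(i,B)=\mathbf E_i|\Gamma\cap B|=\sum_{j\in B}h_Z(i,\{j\}).
$$

Then $h_Z\le w_Z$, and neither increases when $Z$ grows. Repeated visits are counted only once, which is why the lifetime of the walk will not enter our bound for (1.1).

The next lemma is in the spirit of Clarkson's estimate for the constraints left violated by a random sample [6]. Geometrically growing samples are also used for parallel independent sets in [2].

**Lemma 2.2.** *Fix $Z$, $U$, $i$ and $p\in(0,1]$. Let $B=rand(U,p)$ and $U'=\{j\in U:h_Z(j,B)\le\frac12\}$. Then*

$$
\mathbb E\exp\big(\tfrac p4\,w_Z(i,U')\big)\le2 .
$$

*Proof.* List the elements of $\Gamma\cap U$ in the order of their first visits. Let $R$ be the number of entries after the last one that lies in $B$, or the length of the list if no entry lies in $B$.

Fix $B$. By the strong Markov property, $h_Z(i,\{j\})(1-h_Z(j,B))$ is the probability that the walk, stopped at $Z$, reaches $j$ and avoids $B$ from its first visit to $j$ onward. Every $j\in U$ for which this happens is among the last $R$ entries. Hence

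$$
\tfrac12w_Z(i,U')\le\sum_{j\in U}h_Z(i,\{j\})\big(1-h_Z(j,B)\big)\le\mathbf E_iR .
$$

Now fix the walk instead. Then $\mathbb P(R\ge m)\le(1-p)^m\le \exp(-pm)$ for every integer $m\ge0$. So $pR$ is stochastically dominated by an exponential variable of mean 1, and $\mathbb E\exp(pR/2)\le2$. Jensen's inequality and Fubini's theorem give

$$
\mathbb E\exp\big(\tfrac p4w_Z(i,U')\big)\le\mathbb E\exp\big(\tfrac p2\mathbf E_iR\big)\le\mathbf E_i\,\mathbb E\exp(pR/2)\le2. \qquad ∎
$$

We now consider a series of sweeps with at most $T$ rounds in total. Between sweeps the problem may change, depending on the past, but $Q$ stays the same. For (1.1), a single sweep is all we need.

Let $U_t,B_t,p_t$ be the quantities in Step 2 of round $t$, and let $Z_t$ be the contact set of the current problem. Put $V_t=U_t$ if round $t$ opens a stage, and otherwise put

$$
V_t=\{j\in U_t:h_{Z_t}(j,B_{t-1})\le\tfrac12\}.
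$$

**Lemma 2.3.** *Let $0<\zeta<1$. With probability at least $1-\zeta$,*

$$
\sum_t w_{Z_t}(i,B_t\cap V_t)\le18\big(T+\ln(n/\zeta)\big)\qquad\text{for all }i. \tag{2.2}
$$

*Proof.* Fix $i$. Let $Y_t$ be the $t$-th summand, with $Y_t=0$ if round $t$ does not occur. Let $\mathcal F_{t-1}$ be the entire history just before $B_t$ is drawn, and let $\mathcal F_{-1}$ be trivial. Since $\exp(a/9)-1\le a/8$ for $0\le a\le1$, independence of the draws gives

$$
\mathbb E[\exp(Y_t/9)\mid\mathcal F_{t-1}]\le\exp\big(\tfrac18p_t\,w_{Z_t}(i,V_t)\big).
$$

Whether round $t$ continues a stage is determined by $\mathcal F_{t-2}$. If it opens a stage, then $p_t=1/n$ and the right-hand side is at most $\exp(1/8)<2$. If it continues one, then $p_t\le2p_{t-1}$, $Z_t=Z_{t-1}$ and $U_t\subseteq U_{t-1}$, so Lemma 2.2 applies to the draw of $B_{t-1}$. In both cases,

$$
\mathbb E[\exp(Y_t/9)\mid\mathcal F_{t-2}]\le2 .
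$$

Apply this successively to the even rounds, and separately to the odd rounds. The Cauchy–Schwarz inequality then yields $\mathbb E\exp(\sum_tY_t/18)\le2^{T/2}$. By Markov's inequality, the bound in (2.2) fails for $i$ with probability at most $2^{T/2}\exp(-T)\,\zeta/n\le\zeta/n$. A union bound over $i$ finishes the proof. ∎

We call the pair $(x,s)$ that the algorithm uses for a set $A$ *accurate* if

$$
x_A=\ell_A,\qquad 0\le x-x^A\le tol\cdot\mathbf 1,\qquad s=Qx+g. \tag{2.3}
$$

In that case $s_j^A-tol\le s_j\le s_j^A$ for $j\in A$. For (1.1), exact solves are accurate with $tol=0$.

**Lemma 2.4.** *Suppose that (2.2) holds and $K\ge144(T+\ln(n/\zeta))$. Let the first sweep start from $A=\emptyset$, and each later sweep from the set left by its predecessor. Suppose that in the first $m$ sweeps*

- *(a) each contact set contains the preceding one;*
- *(b) all pairs $(x,s)$ are accurate, and $32\kappa\cdot tol\le\bar\delta$;*
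- *(c) each sweep starts with $\|x^*-x^A\|\le\delta_0$.*

*Then each of these sweeps ends with $\|x^*-x^A\|\le\bar\delta$.*

*Proof.* By (b), every activated index has $x_i^A<\ell_i$ and every released index has $s_j^A<0$. By Lemma 2.1, the error $x^*-x^A$ is nonnegative and does not increase within a sweep.

We prove by induction on $t$ that $V_t=U_t$ and that round $t$ starts with error at most $\delta$. Both claims hold in the first round of a sweep. Assume that they hold up to round $t$, and write $Z=Z_t$.

After Step 2 we have $A\subseteq B_1\cup\dots\cup B_t$. By (a), (2.2) and the induction hypothesis,

$$
w_Z(i,A)\le K/8\qquad\text{for all }i .
$$

The sets $D_1,\dots,D_K$ removed in Step 3 are disjoint subsets of this $A$. Hence, for any fixed $i$, there is a $k$ with

$$
h_Z(i,D_k)\le\tfrac18. \tag{2.4}
$$

Let $e$ be the error just before $D_k$ is removed. It bounds the error at the end of the round, and part 3 of Lemma 2.1 applies to it with $D=D_k$. Note that $tol\le\kappa\cdot tol\le\delta/32$.

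**Case 1: $p_t<1$.** Step 2 raised $x_j^A$ by more than $\frac34\delta$ for every $j\in B_t$, so $e\le\delta/4$ on $B_t$. Take $S=Z\cup D_k\cup B_t$. If $\Gamma$ meets $B_t$ and misses $D_k$, then $X_\tau\in B_t$. By (2.4),

$$
e_i\le\delta-\tfrac34\delta\big(h_Z(i,B_t)-\tfrac18\big)+\tfrac1{32}\delta .
$$

If $h_Z(i,B_t)>\frac12$, the right-hand side is less than $\frac34\delta$. At the end of the round we then have $\ell_i-x_i\le x_i^*-x_i^A<\frac34\delta$, so $i\notin U_{t+1}$. As $i$ was arbitrary, $V_{t+1}=U_{t+1}$.

**Case 2: $p_t=1$.** After Step 2, every index outside $F$ has either been active or failed the test defining $U$ at some time in this stage. From that time on, it satisfies $x_j^A\ge\ell_j-\frac34\delta-tol$. Hence $e\le\frac{25}{32}\delta$ on $Z$. Taking $S=Z\cup D_k$ gives

$$
e_i\le\tfrac{25}{32}\delta+\tfrac18\cdot\tfrac7{32}\delta+\tfrac1{32}\delta<\tfrac78\delta .
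$$

So the error is at most the next value of $\delta$. Either the sweep stops with error at most $\bar\delta$, or round $t+1$ opens a stage and $V_{t+1}=U_{t+1}$ by definition. ∎

**Theorem 2.5.** *Consider (1.1) under Assumption 1.1, and let $0<\varepsilon\le\frac12$ and $0<\zeta<1$. Run Algorithm 2.1 from $A=\emptyset$ with*

$$
\delta_0=\Delta,\qquad\bar\delta=\varepsilon\Delta,\qquad tol=0,\qquad K=\lceil144(T+\ln(n/\zeta))\rceil,
$$

*where $T=T(1/\varepsilon)$. It makes at most $1+T(K+1)$ solves, and with probability at least $1-\zeta$ its last iterate satisfies*

$$
\|x^*-x\|\le\varepsilon\Delta=\varepsilon\|x^*-x^0\| .
$$

*For $\zeta=1/n$, the number of solves is $O(\log^2n\log^2(1/\varepsilon))$ with an absolute constant.*

*Proof.* Part 3 of Lemma 2.1, with $A=D=\emptyset$ and $S=Z$, gives $\|x^*-x^0\|\le\Delta$. The reverse inequality follows from $x^*\ge\ell$. Now apply Lemmas 2.3 and 2.4 to the single sweep. ∎

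The feasible point $\max\{x,\ell\}$ satisfies the same error bound. To obtain the exact solution, let $x^{(i)}$ solve (1.1) with the $i$-th bound deleted, and define the margin

$$
\mu=\min_i|x_i^{(i)}-\ell_i| .
$$

The second part of the next result uses a standard argument from smoothed analysis; compare [1].

**Corollary 2.6.** *Consider (1.1) under Assumption 1.1.*

1. *If $\varepsilon\Delta<\mu$, then the last iterate in Theorem 2.5 equals $x^*$ with probability at least $1-\zeta$.*
2. *Let $0<\theta\le1$, and raise each bound by an independent amount uniform in $[0,\theta\Delta]$. Run the sweep of Theorem 2.5 on the new problem with $\varepsilon=\theta/(4n^2)$ and $\zeta=1/n$. Then exchange all strictly infeasible indexes until none remains. This finds the exact solution of the new problem in $O(\log^2n\log^2(n/\theta))$ expected solves.*

*Proof.* If $i\in A\setminus Z$, then $x^{(i)}=x^*$, so $x_i^*-x_i^A\ge\mu$. If $i\in Z\setminus A$, then (2.1) gives $x^A\le x^{(i)}\le x^*$, so $x_i^*-x_i^A\ge\ell_i-x_i^{(i)}\ge\mu$. An error below $\mu$ therefore forces $A=Z$ and $x^A=x^*$. This proves part 1.

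In part 2, the new initial error is at most $2\Delta$. With probability at least $1-1/n$, the sweep ends with error at most $a=\theta\Delta/(2n^2)$. The vector $x^{(i)}$ does not depend on $\ell_i$, so

$$
\mathbb P(\mu\le a)\le n\cdot\frac{2a}{\theta\Delta}=\frac1n .
$$

Thus the sweep finds $x^*$ with probability at least $1-2/n$. In every case the iterates increase, so each index is activated at most once and released at most once. The final phase has at most $2n$ exchanges and adds at most 4 to the expectation. ∎

## 3. Probability setting

The probabilities in Algorithm 2.1 depend on the size of the violations, and they take values strictly between 0 and 1. We now show that neither feature can be dropped.

All examples have $g=0$, so that $x^0=0$. Their matrices are symmetric, satisfy Assumption 1.1, and are tridiagonal up to a permutation. They have $\Delta\le2$ and $\mu\ge1/(n+1)$. By Corollary 2.6 with $\varepsilon=1/(4n)$, Algorithm 2.1 solves each of them exactly in $O(\log^4n)$ solves with probability at least $1-1/n$.

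### 3.1. Rules that read only signs

Call a rule *sign-based* if it sees only the current and past sets $A$, $Im$ and $Am$. This includes KR and the tuned RAS of [11], started from $A=\emptyset$. It also includes every refinement of the index categories of [11] by a longer history.

Let $Q=\operatorname{tridiag}(-1,2,-1)$ and $v_i=i(n+1-i)/(n+1)^2$. For an index $J$, let problem $J$ have the bounds $\ell_J=2$ and $\ell_i=v_i$ for $i\ne J$.

For every $A$, the iterate is the piecewise linear interpolant of $\ell$ on $A$, with value zero at $0$ and $n+1$. A multiplier equals the left slope minus the right slope. Put $d_i=\min\{i,n+1-i\}/(n+1)$. The interpolant for $A=\{J\}$ is at least $2d_i$ at $i$, while $v_i\le d_i$. It is therefore the solution, and

$$
x_i^*-\ell_i\ge d_i\qquad(i\ne J). \tag{3.1}
$$

Comparison with a constant gives $x^{(J)}\le\frac14\mathbf 1$. Thus $\Delta=2$ and $\mu\ge1/(n+1)$.

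**Theorem 3.1.** *For every sign-based exchange rule there is a problem $J$ on which, with probability at least $\frac12$, the error is at least $\Delta/8$ throughout the first $\lfloor n/8\rfloor$ exchanges.*

*Proof.* The sequence $v$ is strictly concave. As long as $J$ is inactive, the rule therefore sees $Im=I$ and $Am=\emptyset$, whatever $J$ is. Once $J$ is active, only the nearest active index on each side of $J$ can have a nonpositive multiplier. So an exchange releases at most two indexes.

Fix the random choices of the rule. Let $t_i\le\infty$ be the time at which it activates $i$ if it always sees $Im=I$ and $Am=\emptyset$. The set $C=\{i:d_i\ge\frac14\}$ has at least $n/2$ elements. Choose $J$ uniformly from $C$. With probability at least $\frac12$, at least $\lfloor|C|/2\rfloor$ other indexes of $C$ have $t_i\le t_J$.

Before exchange $t_J$, the error at $J$ is at least $\frac74$. Just after it, all those other indexes are active. At most $n/4-2<\lfloor|C|/2\rfloor$ of them can be released by exchange $\lfloor n/8\rfloor$. By (3.1), each remaining one has error at least $\frac14$. Averaging over the random choices of the rule yields the required $J$. ∎

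The same example shows that the start matters. From $A=\{1,\dots,n\}$, every sequence of exchanges needs at least $(n-1)/2$ steps to reach $x^*$.

### 3.2. Deterministic rules

Let $\ell_i=2-i/n$, so that $\Delta<2$. To a partition of $\{1,\dots,n\}$ into blocks we associate a block diagonal matrix $Q$. On a block $i_1<\dots<i_m$, its quadratic form is

$$
x_{i_1}^2+\sum_{r=1}^{m-1}\frac{r}{\ell_{i_r}-\ell_{i_{r+1}}}\,(x_{i_r}-x_{i_{r+1}})^2 .
$$

The KKT system shows that $x^*$ is constant on the block and equal to $\ell_{i_1}$. If the bound at $i_1$ is deleted, comparison with a constant shows that the solution on the block is at most $\ell_{i_1}-1/n$. Hence $\mu\ge1/n$.

**Lemma 3.2.** *For every active set and every block, the following hold.*

1. *If the block has no active index, then $x=s=0$ on it, and the error is at least 1.*
2. *At most one active index of the block has a nonpositive multiplier.*
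3. *If the block has at least two active indexes, then the error is at least $1/n$.*

*Proof.* Parts 1 and 3 follow from $g=0$ and the formula for $x^*$. For part 2, put

$$
\rho_r=\sum_{k<r}(\ell_{i_k}-\ell_{i_{k+1}})/k .
$$

The polygon through $(-1,0),(\rho_1,\ell_{i_1}),\dots,(\rho_m,\ell_{i_m})$ has the strictly decreasing slopes $\ell_{i_1},-1,\dots,-(m-1)$. As a function of $\rho$, the iterate interpolates linearly between $(-1,0)$ and the active vertices, and it is constant after the last active vertex. A multiplier is again the left slope minus the right slope. It is therefore positive at every active vertex except possibly the last. ∎

**Theorem 3.3.** *For every deterministic exchange rule there is a partition on which the rule needs at least $\lfloor\sqrt n\rfloor$ exchanges to make the error smaller than $1/n$.*

*Proof.* Let $m=\lfloor\sqrt n\rfloor$. Run the rule on the partition into singletons, where no index is ever released. If each of the first $m-1$ exchanges activates fewer than $m$ indexes, then some index stays inactive and the error stays at least 1.

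Otherwise, take the first exchange that activates at least $m$ indexes, and merge these indexes into one block. By part 1 of Lemma 3.2, the rule sees the same iterates on the new problem until it makes this exchange. By parts 2 and 3, it then needs at least $m-1$ further exchanges. ∎

### 3.3. Arbitrary rules

Mixing blocks of many sizes shows that some growth with $n$ is unavoidable.

**Theorem 3.4.** *Let $n$ be sufficiently large and $k=\lfloor\ln n/(4\ln\ln n)\rfloor$. For every exchange rule, random or not, there is a partition on which the error after $k$ exchanges is at least $1/n$ with probability at least $\frac12$.*

*Proof.* Put $q=64k^2$, so that $q^k\le\sqrt n$ for large $n$. We draw a random partition, treating the indexes independently. With probability $\frac12$, an index forms a singleton. Otherwise it chooses a class $t\in\{1,\dots,k\}$ uniformly, and then one of $2q^{t-1}$ labels of that class uniformly. Indexes with the same label form a block. By averaging, it suffices to prove the claim for a deterministic rule and this random partition.

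Call a block *touched* once one of its indexes has been activated. Call an index *fresh* if its block is untouched. By Lemma 3.2, the touched blocks determine the run so far. Conditioned on these blocks and their labels, the fresh indexes remain independent, and each untouched label is at least as likely as it was initially.

Let $a_t$ be the number of fresh indexes activated in exchange $t$. Suppose that $t\le k$ is the first time with $a_t>q^t$. Fewer than $2q^{t-1}$ blocks were touched earlier, so we can fix an untouched label of class $t$. The number of the $a_t$ indexes that carry it is binomial, with mean at least

$$
\frac{q^t}{4kq^{t-1}}=16k .
$$

By Chebyshev's inequality, it exceeds $8k$ except with probability at most $\frac14$. In that case, part 2 of Lemma 3.2 shows that two of these indexes are still active after exchange $k$.

If there is no such $t$, then at most $2\sqrt n$ blocks are touched. For large $n$, there are more singletons than this except with probability at most $\frac14$. Outside the two exceptional events, Lemma 3.2 gives an error of at least $1/n$. ∎

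## 4. Two-sided bounds

We now replace the constraint in (1.1) by $\ell\le x\le u$, where $\ell_i<u_i$ for all $i$. The method keeps disjoint sets $A$ and $C$, and a solve fixes $x_A=\ell_A$ and $x_C=u_C$. An index in $C$ is infeasible if its multiplier is positive. Let $\Delta>0$ be the largest amount by which $x^0$ violates a bound.

We nest two copies of Algorithm 2.1, as is customary for two-player policy iteration [3, 14]. The inner copy is never restarted, so only infeasible indexes are ever moved. For $0<\varepsilon\le\frac12$, set

$$
\eta=\frac{\varepsilon\Delta}{32\kappa},\qquad T_1=T(2/\varepsilon),\qquad L=1+T_1(K_1+1),\qquad T_2=L\cdot T(64\kappa/\varepsilon),
$$

where $K_r=\lceil144(T_r+\ln(2n^2))\rceil$ for $r=1,2$. The condition number $\kappa$ was defined in Section 2, and one linear solve computes it.

**Algorithm 4.1** (Nested RAS).

- **Step 0:** Set $A=C=\emptyset$.
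- **Step 1:** Run an *outer* sweep on the lower bounds, with active set $A$ and with $\delta_0=2\Delta$, $\bar\delta=\varepsilon\Delta$, $tol=\eta$, $K=K_1$. Whenever it needs $x$ and $s$, obtain them from Step 2.
- **Step 2:** Freeze $x_A=\ell_A$ and ignore the other lower bounds. Run an *inner* sweep for the variable $-x$ and the bounds $-x\ge-u$. Start it from the current set $C$, with $\delta_0=2\Delta$, $\bar\delta=\eta$, $tol=0$, $K=K_2$. Keep its final set $C$, and return the final $x$ and $s=Qx+g$.

An index enters $A$ only if $x_i<\ell_i$, so $A$ and $C$ stay disjoint.

**Theorem 4.1.** *Under Assumption 1.1, Algorithm 4.1 makes*

$$
O\big(\log^6n\,\log^4(1/\varepsilon)\,\log^2(\kappa/\varepsilon)\big)
$$

*solves. With probability at least $1-1/n$, its last iterate satisfies $\|x-x^*\|\le\varepsilon\Delta$.*

*Proof.* There are at most $L$ inner sweeps, with at most $T_2$ rounds in total. The number of solves is at most $L+T_2(K_2+1)=O(T_2^2)$, which is the stated bound.

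We first show that every iterate lies in the cube $\|x-x^0\|\le\Delta$. Suppose that the current iterate does. A lower bound is activated only if

$$
x_i^0-\Delta\le x_i<\ell_i\le x_i^0+\Delta,
$$

and the symmetric statement holds for an upper bound. So all active values lie within $\Delta$ of the corresponding entries of $x^0$. Comparing the next iterate with $x^0\pm\Delta\mathbf 1$ by (2.1) completes the induction. Since $\ell\le x^0+\Delta\mathbf 1$ and $u\ge x^0-\Delta\mathbf 1$, the same comparison puts $x^*$ and every $x^A$ that occurs in this cube. Hence condition (c) of Lemma 2.4 holds for all sweeps.

Apply Lemma 2.3 with $\zeta=1/(2n)$ to the outer sweep, and again to the series of inner sweeps. With probability at least $1-1/n$, both satisfy (2.2). Assume this from now on.

We claim that every inner sweep returns a pair that satisfies (2.3) with $tol=\eta$. The inner problem for the set $A$ has solution $-x^A$ and contact set $\{i:x_i^A=u_i\}$. Suppose that the claim holds for all earlier inner sweeps. Then every outer exchange so far satisfies part 2 of Lemma 2.1. The vectors $x^A$ have therefore increased while staying at most $u$, so the inner contact sets are nested. This is condition (a). Condition (b) holds because the inner solves are exact. Lemmas 2.1 and 2.4 give $0\le x-x^A\le\eta\mathbf 1$ at the end of the current inner sweep, which proves the claim.

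Lemma 2.4 now applies to the outer sweep and gives $0\le x^*-x^A\le\varepsilon\Delta\mathbf 1$ at its end. Since $0\le x-x^A\le\eta\mathbf 1$ and $\eta\le\varepsilon\Delta$, the theorem follows. ∎

**Remark 4.2.** Gremban's doubling [10] brings strictly diagonally dominant Hessians with arbitrary off-diagonal signs into this setting. Write $Q=\Lambda-N+H$, where $\Lambda$ is the diagonal and $N,H\ge0$ are the negative and positive parts of the remaining entries. Then

$$
\hat Q=\begin{pmatrix}\Lambda-N&-H\\-H&\Lambda-N\end{pmatrix}
$$

satisfies Assumption 1.1. With linear term $(g,-g)$, lower bound $(\ell,-u)$ and upper bound $(u,-\ell)$, its KKT system is solved by $(x^*,-x^*)$. So Theorem 4.1 applies, although the exchanges and $\kappa$ then refer to the doubled problem.

## 5. Conclusions

For M-matrix problems, the probabilities in the random active set method can be chosen so that polylogarithmically many solves give high accuracy from the empty active set. The method uses only the original reduced systems. For one-sided bounds the count does not depend on the condition number, and neither a deterministic nor a sign-based exchange rule can achieve a polylogarithmic count. The suggestion of Gu and Gao to favor persistently infeasible indexes thus leads to a provable speedup, once it is combined with a threshold on the violation.

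The results assume exact linear solves and do not cover general positive definite matrices. We have not optimized the constants or tested the method numerically. The exact powers of the logarithms remain open, as does the deterministic complexity between $\sqrt n$ and $n$. We also do not know whether the dependence on $\kappa$ in Theorem 4.1 can be removed.
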